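\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,noend]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ed}{\mathrm{ed}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\str}{\mathrm{str}}

\title{Explicit feature maps for the edit distance\\ of ordered-neighborhood graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study kernels for labeled graphs in which every node orders all of its incident edges. Existing kernels for such graphs can give identical features to graphs that are far apart. We construct a randomized explicit feature map that follows the edit distance $\ed$ on graphs of any topology, up to a multiplicative and an additive error. For graphs of size at most $N$ and any $\delta\in(0,1)$, the squared distance between two feature vectors is at least $\ed-\delta N$ with high probability, and at most $O(\delta^{-6}\log^3(N/\delta))\cdot\ed$ in expectation. Each graph is processed separately, in expected time $O(\delta^{-7}N^2\log^2(N/\delta))$. The edits respect the order and include node splits and merges; for bounded degree, omitting these two changes the distance by a constant factor. If one of the two graphs is a bounded-degree expander, a polynomial-time variant has no additive error. We also show that an undirected loop-free graph whose edges arrive in creation order can be fingerprinted up to isomorphism in one pass, with polylogarithmic space per node and small one-sided error.
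\end{abstract}

\section{Introduction}

A graph kernel is meant to measure similarity. Graphs that differ by a few edits should receive close feature vectors, and graphs that differ by many should not. Kernels in common use do not guarantee this. Those built from tree traversals, such as the Weisfeiler--Lehman kernel~\cite{wl}, identify graphs that are far apart. At the other extreme, the kernel that tests for isomorphism regards one edit as a complete change.

Draief, Kutzkov, Scaman and Vojnovic~\cite{kong} observed that in many applications the edges at a node are ordered, for example by creation time. Their KONG framework turns ordered neighborhoods into strings and sketches the $k$-gram counts. Their experiments indicate that order makes features more informative. This leaves open how much it can provide. Does order allow an explicit feature map that provably reflects the edit distance of entire graphs?

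We show that it does, up to an additive error. For every fixed $\delta>0$ we map each graph of size at most $N$, without looking at any other graph, to a short random vector $z(G)$ such that
\[
\|z(G)-z(H)\|^2\ge \ed(G,H)-\delta N \quad\text{w.h.p.},\qquad
\mathbb E\|z(G)-z(H)\|^2\le O(\log^3N)\cdot \ed(G,H).
\]
Here $\ed$ is an order-respecting edit distance that allows node splits and merges (Definition~\ref{def:ed}). The proof has three steps. (a) Besides the string read along a random walk, we record a second walk with the same endpoint, chosen with shared randomness. This feature detects cycles and is stable under edits. (b) If two positions usually receive the same feature, their surroundings are related by a weighted partial isomorphism with small boundary. (c) These overlapping partial isomorphisms can be rounded to a single alignment. The last step must cope with symmetric and repetitive graphs, where the local alignments contradict each other.

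\paragraph{Related work}
Edit distances with moves have been embedded into $\ell_1$ for strings~\cite{cm} and ordered trees~\cite{gk}. These constructions use a hierarchical parsing of the input. For strings the distortion is $O(\log N\log^*N)$ without additive error, which is stronger than our bound in that case. Newman and Sohler~\cite{ns} showed that local neighborhood counts determine a bounded-degree hyperfinite graph, such as a planar graph, up to $\delta N$ edits. Hyperfiniteness excludes expanders. Subgraph densities control the cut distance~\cite{bclsv}, but the error is measured against the square of the number of nodes. Quantitative results for message passing concern distances between computation trees~\cite{tmd}, which vanish on some distant graphs.

Without order, a kernel that separates all non-isomorphic graphs is as hard as graph isomorphism~\cite{gfw}, and approximate isomorphism is hard under Feige's random 3XOR hypothesis~\cite{owwz}. With order, exact isomorphism is easy: a connected graph is determined by the least of its breadth-first codes~\cite{bmp}. One edit can change most of that code. Algorithms for unique games~\cite{gt} tolerate edits, but they align two graphs over a given common base graph and do not produce feature maps.

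Several of our tools are borrowed. Recording coincidences along random walks is the idea behind anonymous walks~\cite{mz,ib}. Our choice of the second walk is correlated sampling~\cite{broder,kt}. Nested histograms are a standard way to embed transportation distances and to build assignment kernels~\cite{aik,gd,kgw}. Lemma~\ref{lem:smooth} is a version of the entropy method for random walks~\cite{bdky}, and the rerouting in Lemma~\ref{lem:round} is a weighted form of the path following in the involution principle~\cite{gm}.

\paragraph{Contributions}
All results concern graphs in which each node orders all of its incident edges.
\begin{itemize}
\item We give an explicit feature map with the two bounds above (Theorem~\ref{thm:main}). We know of no earlier polynomial-time feature map with such a guarantee for sparse graphs of unrestricted topology. The running time is quadratic for fixed $\delta$, up to logarithmic factors, whereas that of KONG is linear.
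\item We remove the additive error when random walks mix rapidly on one of the two graphs. The distortion is $O(\log^3N)$ if that graph is a bounded-degree expander (Theorem~\ref{thm:mix}). We do not know how to remove it in general while keeping polylogarithmic distortion.
\item KONG uses $h$ passes over an edge stream to reach depth $h$. For undirected loop-free graphs whose edges arrive in creation order, we compute in one pass a randomized fingerprint of the whole isomorphism type (Theorem~\ref{thm:stream}). This fingerprint tests exact isomorphism only.
\end{itemize}

\paragraph{Paper outline}
Section~\ref{sec:prel} defines the edit distance and restates it in terms of matchings. Section~\ref{sec:main} contains the algorithm and its analysis. Section~\ref{sec:ex} gives examples and consequences, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prel}

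\paragraph{Notation and problem formulation}
A graph may have loops and parallel edges. Each edge consists of two \emph{half-edges}, and each node $v$ has a list $\tau_v$ that orders all half-edges at $v$. Nodes and half-edges carry labels from two disjoint alphabets, and a label fits in a machine word. Isomorphisms preserve labels and lists. Half-edge labels can encode directions, so directed graphs are covered if incoming as well as outgoing edges are ordered. A graph with $n$ nodes and $m$ edges has \emph{size} $|G|=n+2m$. Throughout, $G$ and $H$ are nonempty and have size at most $N$, where $N\ge2$.

\begin{definition}\label{def:ed}
The edit distance $\ed(G,H)$ is the least number of the following operations that turn $G$ into a graph isomorphic to $H$:
\begin{enumerate}
\item insert or delete an isolated node;
\item insert or delete an edge, whose halves may be anywhere in the lists;
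\item change a label;
\item split a node by moving a suffix of its list to a new node, or undo such a split (a merge).
\end{enumerate}
New nodes and edges may have any labels. We write $\ed_0$ for the distance that uses only operations 1--3.
\end{definition}

\paragraph{Points and matchings}
The \emph{points} of a graph are its nodes and half-edges. Let $X$ and $Y$ be the point sets of $G$ and $H$. Two permutations act on the points. The permutation $a$ exchanges the halves of each edge and fixes the nodes. The permutation $s$ has one cycle $(v,e_1,\dots,e_k)$ for each node $v$ with list $e_1,\dots,e_k$. Let $S=\{a,s,s^{-1}\}$, regarded as an alphabet of three letters. A word $w$ over $S$ takes a point $u$ to a point $uw$, and a pair $y=(u,v)$ to $yw=(uw,vw)$. This is where the order is used: the same word can be followed in every graph.

A \emph{matching} is a set $P\subseteq X\times Y$ of pairs with equal labels, no two of which share a point. Its boundary and cost are
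\[
\partial P=\{(y,g)\in P\times S: yg\notin P\},\qquad
\cost(P)=|X|+|Y|-2|P|+|\partial P|.
\]
Let $D(G,H)$ be the least cost of a matching.

\begin{lemma}\label{lem:ed}
There is an absolute constant $c_0\ge1$ such that $D/6\le\ed\le c_0D$. If both graphs have maximum degree at most $\Delta$, where $\Delta\ge1$, then $\ed\le\ed_0\le O(\Delta)\cdot\ed$.
\end{lemma}

\begin{proof}
The cost is subadditive under composition of matchings. Indeed, if $P$ and $P'$ share the point set $Y$, their composition has at least $|P|+|P'|-|Y|$ pairs. Each of its boundary elements comes from a distinct boundary element of $P$ or $P'$. After a single operation, the identity on the surviving points with unchanged labels is a matching of cost at most $6$. Hence $D\le6\,\ed$.

Conversely, let $P$ have cost $D$. Delete from both graphs every edge that $P$ does not map onto an edge. Such an edge has an unmatched half, or a half whose pair $y$ has $(y,a)\in\partial P$. So at most $2D$ edges are deleted. By subadditivity, the restriction $P'$ of $P$ to the resulting graphs has cost at most $13D$. It matches all their half-edges and respects their edges.

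Call a node \emph{intact} if it is matched and no pair $y$ on its cycle has $(y,s)\in\partial P'$. Intact nodes are matched to intact nodes with corresponding lists, and only $O(D)$ nodes are not intact. In both graphs, split the lists between any two consecutive half-edges whose partners are not consecutive in the same order. This takes $O(D)$ splits, after which the nonempty lists of the two graphs correspond under $P'$. Delete the isolated nodes that are not intact, and correct the labels of the $O(D)$ other nodes that arose from non-intact nodes. The graphs are now isomorphic. All operations are reversible, so $\ed=O(D)$.

No degree increases in this construction, and a split of a node of degree at most $\Delta$ can be simulated by $2\Delta+1$ operations of types 1 and 2. This gives the bound on $\ed_0$.
\end{proof}

\paragraph{Feature maps and sketches}
An explicit feature map $z$ defines the kernel $z(G)^Tz(H)$. Its random choices are shared by all graphs, and are generated when first needed and then stored. We reduce the dimension with the following result of Achlioptas~\cite{ach}. If $\Pi$ has $b$ rows and independent uniform entries $\pm1/\sqrt b$, then every fixed vector $x$ satisfies
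\begin{equation}\label{eq:jl}
\mathbb E\|\Pi x\|^2=\|x\|^2,\qquad \Pr\big[\|\Pi x\|^2<\|x\|^2/2\big]\le e^{-b/24}.
\end{equation}

\section{Main results}\label{sec:main}

We first give the algorithm. We then bound the effect of edits on its features, and finally show that similar features force a small edit distance.

\paragraph{Algorithm}
Fix an integer $t\ge2$. A \emph{random word} has length $k\ge0$ with probability $\frac1t(1-\frac1t)^k$, and its letters are independent and uniform in $S$. Its expected length is $t-1$. Let $\str(u,w)$ be the string of labels seen when following $w$ from $u$, including the label of $u$.

A \emph{test} is a sequence $w_0,w_1,w_2,\dots$ of independent random words. Its outcome at a point $u$ is
\[
T(u)=\big(\str(u,w_0),\ J(u),\ \str(u,w_{J(u)})\big),\qquad J(u)=\min\{j\ge1: uw_j=uw_0\}.
\]
The index $J(u)$ is finite almost surely. The outcome does not depend on the names of the points.

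Algorithm~\ref{alg} runs $R=2^q$ independent tests and counts their joint outcomes at $q+1$ resolutions. For a failure probability $\eta\in(0,1)$ it uses $L=\ln(2N^2/\eta)$ and a matrix $\Pi$ as in~\eqref{eq:jl} with $b=\lceil24\ln(2/\eta)\rceil$ rows.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{Graph $G$ with point set $X$; shared tests $T_1,\dots,T_R$ and matrix $\Pi$}
\For{$u\in X$}{Compute $T_1(u),\dots,T_R(u)$\;}
\For{$k=0$ \KwTo $q$}{
 $\phi_k(G)\gets$ the vector of counts of the tuples $(T_1(u),\dots,T_{2^k}(u))$, $u\in X$\;
}
$\Phi(G)\gets$ the vector with entry $2^{-k/2}$ at $(k,\theta,j)$ if $1\le j\le\phi_k(G)_\theta$, and $0$ elsewhere\;
\Return{$z(G)=\sqrt{228c_0L}\;\Pi\,\Phi(G)$}\;
\caption{\textsc{EditFeatureMap}}\label{alg}
\end{algorithm}

The inner product $\Phi(G)^T\Phi(H)$ is a weighted sum of histogram intersection kernels, and
\begin{equation}\label{eq:rho}
\rho(G,H):=\|\Phi(G)-\Phi(H)\|^2=\sum_{k=0}^q2^{-k}\|\phi_k(G)-\phi_k(H)\|_1 .
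\end{equation}
For $u\in X$ and $v\in Y$ let $d(u,v)=\Pr[T(u)\ne T(v)]$. Put $n_0=\min(|X|,|Y|)$. A \emph{pairing} is any set $\sigma$ of $n_0$ disjoint pairs in $X\times Y$; it need not respect labels or adjacency. The analysis passes through the transportation cost
\[
W(G,H)=\big||X|-|Y|\big|+\min_\sigma\sum_{(u,v)\in\sigma}d(u,v).
\]

\paragraph{Stability under edits}
The second word of a test depends on the graph, but it is still distributed as a random word. This limits how often it meets an edit.

\begin{lemma}\label{lem:stable}
Every matching $P$ satisfies $\sum_{(u,v)\in P}d(u,v)\le t\,|\partial P|$.
\end{lemma}

\begin{proof}
Let $y=(u,v)\in P$. Call a word \emph{bad} for $y$ if one of its prefixes takes $y$ out of $P$, and let $\beta_y$ be the probability that a random word is bad. Given $uw_0$, the word $w_{J(u)}$ is a random word conditioned on taking $u$ to that point. Unconditionally it therefore has the same law as $w_0$, and so does $w_{J(v)}$. With probability at least $1-3\beta_y$, none of these three words is bad.

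In that case $yw_0$ and $yw_{J(u)}$ are pairs of $P$ with the same first point. They are thus equal, and $J(v)\le J(u)$. By symmetry $J(u)=J(v)$. The strings agree because pairs of $P$ have equal labels. Hence $d(u,v)\le3\beta_y$.

Every word acts injectively on pairs. So for a fixed word, the number of $y\in P$ that first leave $P$ at a given step, with letter $g$, is at most $|\{y':(y',g)\in\partial P\}|$. Averaging over the word gives $\sum_{y\in P}\beta_y\le(t-1)|\partial P|/3$.
\end{proof}

\begin{lemma}\label{lem:hist}
We have $\mathbb E\rho\le2(q+1)t\,D$. With probability at least $1-\eta/2$ we have $W\le L\rho+NL/R$.
\end{lemma}

\begin{proof}
Write $e_k=\|\phi_k(G)-\phi_k(H)\|_1$, and let $P$ have cost $D$. An unmatched point contributes at most $1$ to $e_k$. A pair of $P$ contributes at most $2$, and only if one of the first $2^k$ tests separates it. Lemma~\ref{lem:stable} gives
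\[
\mathbb Ee_k\le|X|+|Y|-2|P|+2^{k+1}t|\partial P|\le2^{k+1}tD,
\]
and the first claim follows from~\eqref{eq:rho}.

For a fixed pair with $d(u,v)>0$, the probability of agreeing on the first $r$ tests for some $r>L/d(u,v)$ is at most $e^{-L}$. So with probability at least $1-N^2e^{-L}=1-\eta/2$, every pair that agrees on the first $r$ tests has $d(u,v)\le L/r$, for every $r$. Assume this event.

For $k=q,q-1,\dots,0$, pair off unpaired points of $X$ and $Y$ that agree on the first $2^k$ tests, for as long as possible. The classes are nested, so exactly $e_k$ points are unpaired after stage $k$. Stage $q$ makes at most $N$ pairs, each with $d\le L/R$. A stage $k<q$ makes at most $e_{k+1}/2$ pairs, each with $d\le L/2^k$. Complete the pairing arbitrarily. The number of these last pairs plus $||X|-|Y||$ is at most $e_0$. Since $L\ge1$,
\[
W\le e_0+L\sum_{k=1}^q2^{-k}e_k+NL/R\le L\rho+NL/R.\qedhere
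\]
\end{proof}

\paragraph{From features to local alignments}
It remains to bound $D$ in terms of $W$. An optimal pairing can send adjacent points to unrelated places, so it is not itself a cheap matching. We use each of its pairs to build a weighted matching of the surroundings.

For a function $p$ on $X$, $Y$ or $X\times Y$, let $p^g(y)=p(yg)$ and $Ap=\frac13\sum_{g\in S}p^g$, and define
\[
\nabla p=\sum_{y}\sum_{g\in S}\big(p(y)-p(yg)\big)_+=\frac12\sum_{g\in S}\|p-p^g\|_1 .
\]
Put $h=\ln(etN^2)/t$.

\begin{lemma}\label{lem:smooth}
Let $Z$ be $X$, $Y$ or $X\times Y$. Let $p\ge0$ be a function on $Z$ with $\|p\|_1\le1$ and $p\le\frac1t\mathbf 1_{y_0}+Ap$ for some $y_0\in Z$. Then $\nabla p\le6\sqrt h$.
\end{lemma}

\begin{proof}
Let $\bar p=Ap$. The functions $p$ and $\bar p$ have the same mass, so $\sum(\bar p-p)_+=\sum(p-\bar p)_+\le1/t$. On $[0,1]$ the function $F(x)=x\ln(e/x)$ is increasing, concave and subadditive. Therefore
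\[
\sum F(\bar p)-\sum F(p)\le\sum F\big((\bar p-p)_+\big)\le|Z|\,F\Big(\frac1{t|Z|}\Big)\le h .
\]
The left side equals $\frac13\sum_g\sum_yp^g(y)\ln\big(p^g(y)/\bar p(y)\big)$. By Pinsker's inequality for measures of equal mass at most $1$, it is at least $\frac16\sum_g\|p^g-\bar p\|_1^2$. Hence $\sum_g\|p^g-\bar p\|_1\le3\sqrt{2h}$. Since $\|p-\bar p\|_1\le2/t$ and $1/t\le\sqrt h$, we obtain $\nabla p\le\frac32\sqrt{2h}+3/t\le6\sqrt h$.
\end{proof}

For a point $u$, let $p_u(u')=\Pr[uw=u']$, where $w$ is a random word.

\begin{lemma}\label{lem:local}
For all $u\in X$ and $v\in Y$ there is a function $f\ge0$ on $X\times Y$ whose support is a matching and which satisfies
\[
f(y)\le\Pr[(u,v)w=y]\ \text{ for all }y,\qquad \|f\|_1\ge1-2d(u,v),\qquad \nabla f\le24\sqrt h .
\]
\end{lemma}

\begin{proof}
For $y=(u',v')$ define
\[
p(y)=\Pr\big[(u,v)w=y\text{ and }\str(u,w)=\str(v,w)\big],\qquad m(y)=\max\{p_u(u'),p_v(v')\},
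\]
and let $f=(2p-m)_+$. Since $p\le m$, we have $f\le p$. If $f(y)>0$, then $u'$ and $v'$ have equal labels, and $p(y)$ exceeds half of $p_u(u')$ and half of $p_v(v')$. The marginals of $p$ are at most $p_u$ and $p_v$, so no two such pairs share a point. Thus the support is a matching.

For $T(u)=T(v)$ to hold, the strings along $w_0$ must agree. Moreover, if $(u,v)w_0=y=(u',v')$, then the first later word that takes $u$ to $u'$ or $v$ to $v'$ must do both, with equal strings. Given $w_0$, this has probability at most $p(y)/m(y)$. Hence $1-d(u,v)\le\sum p^2/m$, where the sum is over the support of $p$. For $x\in[0,1]$ we have $(2x-1)_+\ge x(2x-1)$. Taking $x=p/m$ gives $f\ge2p^2/m-p$, so $\|f\|_1\ge2(1-d(u,v))-1$.

A nonempty random word is a random word followed by an independent uniform letter, and $S$ is closed under inverses. So Lemma~\ref{lem:smooth} applies to $p$, $p_u$ and $p_v$. For $y=(u',v')$ in the support of $f$,
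\[
f(y)-f(yg)\le2\big(p(y)-p(yg)\big)_++\big(p_u(u'g)-p_u(u')\big)_++\big(p_v(v'g)-p_v(v')\big)_+ .
\]
Each point occurs in at most one pair of the support. Summing gives $\nabla f\le2\nabla p+\nabla p_u+\nabla p_v\le24\sqrt h$.
\end{proof}

\paragraph{From local alignments to one alignment}
The level sets of these functions are matchings with small boundary on average, but they overlap.

\begin{definition}
A \emph{fractional alignment} gives each matching $Q$ a weight $x_Q\ge0$, so that the \emph{load} of each point, the total weight of the matchings covering it, is at most $1$. Its \emph{mass} is $\sum_Qx_Q|Q|$ and its \emph{boundary} is $\sum_Qx_Q|\partial Q|$.
\end{definition}

We round by accepting one matching at a time. Discarding all pairs that conflict with it could lose twice as much mass as we gain. We therefore reroute those pairs through the accepted matching and control the growth of the boundary.

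\begin{lemma}\label{lem:round}
Let $\gamma>0$. If there is a fractional alignment with mass at least $n_0-\gamma$ and boundary $B$, then there is a matching $M$ with $|M|\ge n_0-2\gamma$ and $|\partial M|\le5B(n_0/\gamma)^2$.
\end{lemma}

\begin{proof}
We maintain a matching $M$, the set $U$ of points it does not cover, and a fractional alignment $x$ that uses only points of $U$. A \emph{port} is a pair $(u,g)$ with $u\in U$ and $g\in S$. It is \emph{open} if $ug\notin U$. For a matching $Q$ on $U$, let $o(Q)$ be the number of open ports at its points. Let $i(Q)$ be the number of \emph{inner} boundary elements, that is, of $((u,v),g)\in\partial Q$ with $ug,vg\in U$. Then $|\partial Q|\le i(Q)+o(Q)$. Put
\[
c(Q)=2i(Q)+o(Q),\qquad \Psi=2\sum_Qx_Q\,i(Q)+\#\{\text{open ports}\}.
\]
Loads are at most $1$, so $\sum_Qx_Qc(Q)\le\Psi$.

\smallskip\noindent\emph{One step.} Add any matching $P$ on $U$ to $M$, and let $U'$ be the set of points still uncovered. We construct a fractional alignment on $U'$ whose mass is smaller by at most $|P|$ and whose potential satisfies
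\begin{equation}\label{eq:step}
\Psi'\le\Psi+2c(P).
\end{equation}
For a sequence $Q_0,\dots,Q_k$ of matchings on $U$, with $k\ge0$, a \emph{chain} is a sequence $u_0,v_0,\dots,u_k,v_k$ such that
\[
u_0,v_k\in U',\qquad(u_j,v_j)\in Q_j\ \ (0\le j\le k),\qquad(u_{j+1},v_j)\in P\ \ (0\le j<k).
\]
The pairs $(u_0,v_k)$ of these chains form a matching on $U'$. Give this matching, and each of its chains, the weight $\prod_jx_{Q_j}$. Let $x'$ be the result of adding up these weights over all sequences, ignoring empty matchings.

Write $x(u,v)=\sum_{Q\ni(u,v)}x_Q$. Consider a walk on $Y\cap U$ that stops on reaching $U'$. From a point $v$ with $(u,v)\in P$, it moves to $v'$ with probability $x(u,v')$ and dies with the remaining probability. Let $\beta(v)\le1$ be the probability that the walk from $v$ reaches $U'$. This is the total weight of the ways to finish a chain from $v$. Symmetrically, let $\alpha(u)\le1$ be the total weight of the ways to lead a chain up to $u$.

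Counting all occurrences in all chains, a pair $(u,v)$ of $Q$ is used with total weight $\alpha(u)x_Q\beta(v)\le x_Q$. A pair $(u,v)$ of $P$ is used as a connecting pair with total weight $\alpha(u)\beta(v)\le1$. In particular, $x'$ has loads at most $1$.

Let $\ell(v)$ be the old load of $v$, and let $Y_P$ be the set of points of $Y$ covered by $P$. For $(u,v)\in P$ we have $\sum_{v'}x(u,v')\beta(v')=\beta(v)$. So the mass of $x'$ is
\begin{align*}
\sum_{u\in X\cap U'}\sum_vx(u,v)\beta(v)
&=\sum_{v\in Y\cap U}\ell(v)\beta(v)-\sum_{v\in Y_P}\beta(v)\\
&=\sum_{v\in Y\cap U'}\ell(v)-\sum_{v\in Y_P}(1-\ell(v))\beta(v)\ \ge\ \sum_{v\in Y\cap U}\ell(v)-|P|.
\end{align*}

Next consider an inner boundary element $((u_0,v_k),g)$ of a new matching, so that $u_0g,v_kg\in U'$. Applying $g$ to its chain does not give a chain for the same sequence. If $g$ takes some connecting pair out of $P$, charge the element to that element of $\partial P$. Otherwise $g$ takes all points of the chain into $U$, and it takes some pair $(u_j,v_j)$ out of $Q_j$. Charge the element to this inner boundary element of $Q_j$. The bounds on the use of pairs give
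\[
\sum_Qx'_Q\,i'(Q)\le\sum_Qx_Q\,i(Q)+i(P)+o(P),
\]
where $i'$ is defined with respect to $U'$.

Finally, each new open port is $(ug,g^{-1})$ or $(vg,g^{-1})$ for some $((u,v),g)\in\partial P$. An inner boundary element creates at most two. Any other boundary element creates at most one, and it also removes an open port at $u$ or $v$. So the number of open ports grows by at most $2i(P)$. Altogether $\Psi'\le\Psi+4i(P)+2o(P)$, which is~\eqref{eq:step}.

\smallskip\noindent\emph{Iteration.} If $n_0\le2\gamma$, take $M=\emptyset$. Otherwise start from $M=\emptyset$, and let $\mu_j$ be the value of $n_0-\gamma-|M|$ after $j$ steps. The mass at that time is at least $\mu_j$. Let $P_j$ be the matching added in the next step, and put $B_0=2B$ and $B_{j+1}=B_j+2c(P_j)$. By~\eqref{eq:step}, the potential after $j$ steps is at most $B_j$. While $\mu_j>\gamma$, averaging gives a nonempty $P_j$ with $c(P_j)\le B_j|P_j|/\mu_j$, and we choose it. We stop at the first $r$ with $\mu_r\le\gamma$, so $|M|\ge n_0-2\gamma$.

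In every step but the last,
\[
B_{j+1}\le B_j\big(1+2|P_j|/\mu_j\big)\le B_j(\mu_j/\mu_{j+1})^2 .
\]
Hence $B_{r-1}\le2B(n_0/\gamma)^2$. In the last step $|P_{r-1}|\le\mu_{r-1}+\gamma<2\mu_{r-1}$, so $B_r\le5B_{r-1}$. Thus $|\partial M|\le\sum_jc(P_j)\le B_r/2\le5B(n_0/\gamma)^2$.
\end{proof}

\begin{lemma}\label{lem:inverse}
$D\le8W+124Nh^{1/6}$.
\end{lemma}

\begin{proof}
Let $\sigma$ be an optimal pairing and $\omega=\sum_{(u,v)\in\sigma}d(u,v)$. For each $(u,v)\in\sigma$ take the function $f$ of Lemma~\ref{lem:local}. Give each nonempty level set $Q$ of $f$ the weight equal to the length of $\{\theta\ge0:\{f>\theta\}=Q\}$. These weighted matchings have mass $\|f\|_1$ and boundary $\nabla f$.

Add them up over $\sigma$. The load of $u'\in X$ is at most $\sum_up_u(u')$, which equals $1$ because every word acts as a permutation. The same holds on $Y$. We obtain a fractional alignment with mass at least $n_0-2\omega$ and boundary at most $24n_0\sqrt h$. Lemma~\ref{lem:round} with $\gamma=2\omega+Nh^{1/6}$ gives a matching of cost at most
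\[
\big||X|-|Y|\big|+4\gamma+120\sqrt h\,n_0^3/\gamma^2\le8W+124Nh^{1/6}.\qedhere
\]
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $N\ge2$, let $\delta,\eta\in(0,1)$, and put $\Lambda=\ln(2N/(\delta\eta))$. For suitable $t=O(\delta^{-6}\Lambda)$ and $R=O(\Lambda/\delta)$, Algorithm~\ref{alg} maps each ordered-neighborhood graph $G$ to a vector $z(G)$ of dimension $O(\log(2/\eta))$, in expected time $O(\delta^{-7}\Lambda^2|G|^2)$. Isomorphic graphs receive the same vector. For any two graphs $G,H$ of size at most $N$,
\[
\mathbb E\|z(G)-z(H)\|^2\le O(\delta^{-6}\Lambda^3)\cdot\ed(G,H),
\]
and with probability at least $1-\eta$,
\[
\|z(G)-z(H)\|^2\ge\ed(G,H)-\delta N .
\]
\end{theorem}

\begin{proof}
Take $t=\lceil C\delta^{-6}\Lambda\rceil$ with an absolute constant $C$ so large that $124c_0h^{1/6}\le\delta/2$. Let $R=2^q$ be the least power of two with $8c_0L/R\le\delta/2$. Then $L=O(\Lambda)$ and $q=O(\Lambda)$. Invariance under isomorphism follows from the definition of the tests.

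By~\eqref{eq:jl} and Lemmas~\ref{lem:ed} and~\ref{lem:hist},
\begin{equation}\label{eq:upper}
\mathbb E\|z(G)-z(H)\|^2=228c_0L\,\mathbb E\rho=O\big(L(q+1)t\big)\cdot\ed(G,H).
\end{equation}
With probability at least $1-\eta$, the event of Lemma~\ref{lem:hist} holds and $\Pi$ keeps at least half of the squared length of $\Phi(G)-\Phi(H)$. Then
\begin{equation}\label{eq:lower}
W\le L\rho+NL/R\qquad\text{and}\qquad\|z(G)-z(H)\|^2\ge114c_0L\rho .
\end{equation}
Lemmas~\ref{lem:ed} and~\ref{lem:inverse} now give
\[
\ed(G,H)\le8c_0L\rho+8c_0NL/R+124c_0Nh^{1/6}\le\|z(G)-z(H)\|^2+\delta N .
\]

Given $uw_0=u'$, the index $J(u)$ has mean $1/p_u(u')$. Hence $\mathbb EJ(u)\le|G|$. By Wald's identity, one outcome $T(u)$ is computed in expected time $O(t|G|)$. All outcomes, and their grouping by a trie, take expected time $O(Rt|G|^2)$. The vector $\Phi(G)$ has $(q+1)|G|$ nonzero entries, so the projection takes time $O(b(q+1)|G|)$.
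\end{proof}

For a collection of $k$ graphs, replacing $\eta$ by $\eta/k^2$ makes the lower bound hold for all pairs at once.

\paragraph{Rapidly mixing graphs}
Call $G$ \emph{$t$-mixing} if $p_u(u')\ge1/(2|X|)$ for all $u,u'\in X$. If the operator $A$ on $X$ has spectral gap $\lambda>0$, this holds for all $t\ge C\lambda^{-1}\log N$ with an absolute constant $C$. Indeed, $p_u$ is also the law of the lazy walk after a geometric number of steps with mean $2t-2$, and the lazy walk gives every point probability at least $3/(4|X|)$ from step $O(\lambda^{-1}\log N)$ on. For bounded-degree expanders $\lambda=\Omega(1)$ by Cheeger's inequality, because passing to points replaces each node by a cycle of bounded length.

\begin{theorem}\label{thm:mix}
Let $N,t\ge2$, let $\eta\in(0,1)$, and put $\Lambda=\ln(2N/\eta)$. For suitable $R=O(N\Lambda)$, Algorithm~\ref{alg} runs in expected time $O(tN^3\Lambda^2)$ on graphs of size at most $N$. Any two such graphs satisfy
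\[
\mathbb E\|z(G)-z(H)\|^2\le O(t\Lambda^2)\cdot\ed(G,H).
\]
If $G$ is $t$-mixing, then $\|z(G)-z(H)\|^2\ge\ed(G,H)$ with probability at least $1-\eta$.
\end{theorem}

\begin{proof}
Let $R$ be the least power of two with $R\ge114c_0NL$. The time bound and the upper bound follow as before, using~\eqref{eq:upper}.

Let $G$ be $t$-mixing. In an optimal pairing choose the pair $(u,v)$ with the least value $d=d(u,v)$. Then $d|X|\le dn_0+||X|-|Y||\le W$. Let $p$ and $f$ be as in the proof of Lemma~\ref{lem:local}, and let $Q$ be the support of $f$. We have $\Pr[(u,v)w\notin Q]\le1-\|f\|_1\le2d$. By the mixing assumption, at most $4d|X|$ points of $X$ are not covered by $Q$.

For $(y,g)\in\partial Q$ we have $p(y)>m(y)/2\ge1/(4|X|)$. So with probability at least $\frac13(1-\frac1t)p(y)\ge1/(24|X|)$, the random word has the form $w'g$ with $(u,v)w'=y$. These events are disjoint for different $(y,g)$, and each implies $(u,v)w\notin Q$. Hence $|\partial Q|\le48d|X|$, and
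\[
D\le\cost(Q)\le\big||X|-|Y|\big|+56d|X|\le57W .
\]
On the event~\eqref{eq:lower} this gives $\ed\le57c_0L\rho+1/2$. Since $\ed$ is an integer, $\ed\le114c_0L\rho\le\|z(G)-z(H)\|^2$.
\end{proof}

\paragraph{Graph streams}
Algorithm~\ref{alg} needs random access to the graph. For the exact question, whether $\ed(G,H)=0$, one pass over an evolving graph is enough. The construction combines logical clocks~\cite{lamport} with random subproducts~\cite{bcfls}, selected by hashing as in~\cite{vv}.

\begin{theorem}\label{thm:stream}
Consider loop-free graphs with at most $n$ nodes and at most $m\ge1$ edges in which both halves of each edge have the same label. Suppose that the labeled nodes are given and that the edges arrive in an order consistent with every list $\tau_v$. For $\eta\in(0,1)$, put $\kappa=\log(2m)\log(2n/\eta)$. A randomized fingerprint can be computed in one pass with $O(n\kappa)$ words of space, $O(\kappa)$ time per edge and $O(n^2\kappa)$ time at the end. Isomorphic graphs always receive the same fingerprint. Two non-isomorphic graphs receive the same fingerprint with probability at most $\eta$.
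\end{theorem}

\begin{proof}
The \emph{level} of an edge is $1$ plus the largest level of an earlier edge at one of its endpoints, or $1$ if there is none. It depends only on the lists, and one counter per node suffices to compute it. The \emph{color} of an edge is the pair (level, label). Edges of the same color $c$ are disjoint, so they define an involution $M_c$ of the nodes. Each list is sorted by level. Hence a bijection of nodes is an isomorphism exactly if it preserves node labels and commutes with every $M_c$.

For $i=1,\dots,I$, with $I=O(\log(2n/\eta))$, draw a hash function on colors from a pairwise independent family. For each $k=1,\dots,\lceil\log_2(8m)\rceil$, select the colors whose hash value begins with $k$ zero bits. Let $\pi_{i,k}$ be the product of the selected $M_c$ in lexicographic order. We maintain it by applying a transposition whenever an edge of a selected color arrives. This is correct because disjoint transpositions commute and edges with a common node arrive in order of level. Storing the inverse permutation makes each update a single swap.

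At the end, for each orbit of the group generated by the $\pi_{i,k}$, try each of its nodes as a root. Number the orbit by breadth-first search along these permutations, write down the labels and permutations in this numbering, and keep the least code, as in~\cite{bmp}. The fingerprint is the sorted list of codes. Two fingerprints are equal exactly if some label-preserving bijection commutes with all $\pi_{i,k}$. Every isomorphism is such a bijection.

For the converse, let $V,V'$ be the node sets of two graphs, and let $\Gamma$ be the group generated by the $M_c$ acting on $V\times V'$. Fix a proper subgroup $\Gamma'$. Between $1$ and $2m$ colors have $M_c\notin\Gamma'$. For some $k$, the expected number $\xi$ of selected colors among them lies in $(1/4,1/2]$. By pairwise independence, exactly one is selected with probability at least $\xi-\xi^2\ge3/16$, and then $\pi_{i,k}\notin\Gamma'$.

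Consider the orbits on $V\times V'$ of the permutations from the first $i$ hash functions. Call such an orbit \emph{deficient} if it is not an orbit of $\Gamma$. Its setwise stabilizer is then a proper subgroup, so the next hash function merges it with another deficient orbit with probability at least $3/16$. The expected number of deficient orbits at the end is therefore at most $n^2(29/32)^I\le\eta$. If there are none, a bijection that commutes with all $\pi_{i,k}$ is, as a subset of $V\times V'$, a union of orbits of $\Gamma$. It then commutes with every $M_c$.
\end{proof}

\section{Examples and consequences}\label{sec:ex}

We report no experiments. The following cases illustrate Theorem~\ref{thm:main}.

\paragraph{Graphs that traversal kernels identify}
Let $G$ be a cycle on $3k$ nodes and let $H$ consist of $k$ triangles, with one node label and one half-edge label. All nodes have the same traversal tree. So the Weisfeiler--Lehman features, and the KONG features for both of its traversals, coincide at every depth. An edit changes the number of components by at most one, so $\ed(G,H)\ge k-1$. With $N=9k$ and $\delta=1/18$, our map gives $\|z(G)-z(H)\|^2\ge k/2-1$ with probability at least $1-\eta$.

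\paragraph{Robust isomorphism testing}
Take $\eta=1/4$, so that $z(G)$ has constant dimension. For some $\varepsilon=\Omega(\delta^7/\log^3(N/\delta))$, Markov's inequality shows that $\ed(G,H)\le\varepsilon N$ implies $\|z(G)-z(H)\|^2<\delta N$ with probability at least $3/4$. If $\ed(G,H)\ge2\delta N$, then $\|z(G)-z(H)\|^2\ge\delta N$ with probability at least $3/4$. The two cases can thus be told apart from a constant number of values computed separately for each graph.

\paragraph{Completeness}
With $\delta=1/(2N)$ the map is computed in expected polynomial time and separates any two non-isomorphic graphs with probability at least $1-\eta$. The same theorem for graphs without order would therefore give a randomized polynomial-time algorithm for graph isomorphism.

\section{Conclusions}\label{sec:concl}

Ordered neighborhoods admit explicit feature maps that follow the edit distance on graphs of any topology, with polylogarithmic distortion once an additive error $\delta N$ is allowed for fixed $\delta$. The features are traversal strings together with one index that records where two traversals meet.

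Two questions remain. The first is whether the additive error can be removed for all graphs with distortion $N^{o(1)}$. Our factor $\delta^{-6}$ comes from the square root in Lemma~\ref{lem:smooth} and the loss in Lemma~\ref{lem:round}, and we do not claim that it is optimal. The second is whether features with these guarantees can be computed in near-linear time, or from an edge stream.

\end{document}
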